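# Bayesian abstract fuzzy economies with Gaussian information: fuzzy equilibria, a Fredholm index obstruction and random quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a three-player game with finite action sets and Gaussian signals that has no ex ante $\varepsilon$-equilibrium for small $\varepsilon$. From date $0$ on, the players observe linear combinations of two shock series, with independent noise and one lag. The obstruction is a Fredholm operator of odd index. In the other direction, consider a Bayesian abstract fuzzy economy with a measure space of agents, uniformly noisy Gaussian signals, and continuous and convex data. It has a fuzzy equilibrium if its information operators are quasidiagonal in the mean. Without this condition, it has one after a suitable finite-dimensional payoff-irrelevant signal is added. Two-player games with jointly Gaussian signals, compact metric action sets and bounded payoffs continuous in actions always have $\varepsilon$-equilibria. We derive corresponding results on approximate solutions of random quasi-variational inequalities and on approximate random fixed points.

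**Keywords:** Bayesian abstract fuzzy economy, approximate equilibrium, Gaussian information, Fredholm index, random quasi-variational inequality, random fixed point.

**AMS Subject Classification:** 91A27, 91B50, 47H10, 47A53, 60G15.

## 1. INTRODUCTION

The abstract economies of Debreu [5] and of Shafer and Sonnenschein [20] have been extended to private information and infinitely many agents; see [13], [24]. Patriche [19] added fuzzy constraints and preferences. In her equilibrium, no feasible alternative is preferred to a degree $p>0$ or more. With uncountably many states, the existence proofs in this line rest on continuity for a weak topology on strategies. This is a severe restriction when agents care nonlinearly about what the others do in the realized state [3]. One may hope that the positive threshold $p$ makes it unnecessary. When the degree of preference is a payoff gain, this is the existence problem for approximate Bayesian equilibria.

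Equilibria exist under absolutely continuous information [16], [2], and, for finite actions, under nested information [9]. Ex ante approximate equilibria exist in purely atomic games whose common knowledge relation is hyperfinite [8]. Finitely additive solutions are studied in [12]. On the negative side, Simon [21] gave a game without measurable equilibria, and Hellman [7] one without interim approximate equilibria. Simon and Tomkowicz [22] gave one without ex ante approximate equilibria, and a two-player example is reported in [9]. The construction in [22] uses a free semigroup, and its authors write that they would not have expected an example without a non-amenable structure.

These results do not decide the standard model of applied work, in which Gaussian shocks are observed linearly with independent noise. With infinitely many shocks, the joint law of the signals is typically singular with respect to the product of its marginals. Special payoffs, such as those with linear best responses [17], can be handled directly. We treat general payoffs.

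Fix $0<\theta<1$, and let three players observe the sequences

$$
s_1(k)=\xi_k+\zeta_1(k),\qquad s_2(k)=\xi_k+\eta_k+\zeta_2(k),\qquad s_3(k)=\xi_k+\theta\eta_{k-1}+\zeta_3(k). \tag{1}
$$

Here $k\ge0$ and $\eta_{-1}=0$. All other variables on the right are independent and standard normal. Our main result, Theorem 5, is that **some game with finite action sets and the signals (1) has no ex ante $\varepsilon$-equilibrium for small $\varepsilon$.** The failure survives small perturbations of the observation operators, rounding to a fine finite alphabet, and passage to an atomless population. It is caused by the Fredholm index of the lag operator, and no free group or semigroup is used.

The example is minimal in three respects. Every game with finite action sets and bounded payoffs has $\varepsilon$-equilibria for all $\varepsilon>0$ in each of the following cases:

- there are two players with jointly Gaussian signals (Theorem 3);
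- time in (1) runs over all integers (Corollary 1);
- there is one shock series, observed from date $0$ on through summable filters with independent white noise (Corollary 1).

The last two cases come from Theorem 1. It gives fuzzy equilibria for a measure space of agents, under continuity and convexity assumptions and a quasidiagonality condition on the signals. Theorem 2 removes that condition at the price of a finite-dimensional payoff-irrelevant signal. Our sufficient condition for existence and our sufficient condition for failure (Theorem 4) are not complementary. In particular, we do not settle the case of even indices.

Several ideas come from elsewhere. Quasidiagonality, and its failure in the presence of a nonzero index, are due to Halmos [6]. Theorem 2 adapts a device of Voiculescu [23] and Arveson [1]. Lipschitz maps without approximate fixed points exist on noncompact convex sets [15], and the difficulty here is to produce one from conditional expectations. The two pairings used in Lemma 1 are those of Kitaev's chain [14]. Encoding a circuit in a game is familiar from [4].

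Section 2 fixes notation. Section 3 contains the model and the existence theorems, and Section 4 the non-existence theorems. Section 5 treats random quasi-variational inequalities and random fixed points. The Appendix states the quoted results.

## 2. NOTATION AND DEFINITION

For a compact metric space $X$, let $\Delta(X)$ be the set of probability measures on $X$. Let $\mathcal F(X)$ be the set of fuzzy sets on $X$, that is, of functions $X\to[0,1]$. The $a$-cut of $A\in\mathcal F(X)$ is $(A)_a=\{y:A(y)\ge a\}$. The $L^2$ norm of a random variable is $\|\cdot\|_2$.

**Definition 1.** An *$\varepsilon$-equilibrium* of a Bayesian game is a profile of measurable, privately randomized strategies from which no player can deviate so as to raise his ex ante expected payoff by more than $\varepsilon$.

A *standard Gaussian* $\omega$ over a real separable Hilbert space $H$ is a linear isometry $h\mapsto\omega(h)$ into centred normal variables. If $\Pi$ is an orthogonal projection, $\Pi\omega$ is the restriction of $\omega$ to $\Pi H$.

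On the complexification of a real Hilbert space, a bar denotes conjugation and $\top$ transposition. We write
$$v\otimes w=vw^\top,\qquad v\odot w=v\otimes w+w\otimes v.$$
The complex symmetric Hilbert–Schmidt operators form a space $\mathcal S$. It carries the Hilbert–Schmidt norm and the Jordan product $Q\circ Y=(QY+YQ)/2$.

## 3. FUZZY EQUILIBRIUM EXISTENCE UNDER GAUSSIAN INFORMATION

### 3.1. THE MODEL

The agents form a countably generated probability space $(T,\mathcal T,\nu)$. The state of nature is a standard Gaussian $\omega$ over $H$. Agent $t$ observes
$$s_t=B_t\omega+\zeta_t,\qquad\text{that is,}\qquad s_t(u)=\omega(B_t^*u)+\zeta_t(u)\quad(u\in\ell^2).$$
The noise $\zeta_t$ is a standard Gaussian over $\ell^2$, independent of $\omega$. The operators $B_t:H\to\ell^2$ are strongly measurable in $t$, and $\|B_t\|\le\beta$ for some $\beta>0$. Put
$$K_t=I-(I+B_t^*B_t)^{-1},\qquad \kappa=\frac{\beta^2}{1+\beta^2}<1,$$
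so that $0\le K_t\le\kappa I$. Gaussian regression gives two facts:

- $\mathbb E[\omega(h)\mid s_t]$ is the sum of $\omega(K_th)$ and a variable independent of $\omega$;
- the posterior covariance of $\omega$ is $I-K_t$.

Only the law of each pair $(\omega,s_t)$ enters the definitions below. We may therefore use one copy of the noise and jointly measurable versions of all variables. A *type* is a pair $(t,s_t)$, and $\lambda$ is its law when $t$ has law $\nu$.

The actions form a nonempty compact convex set $X$ in a separable Hilbert space. A *strategy profile* $\sigma$ is a transition probability from types to $X$. Let $\mathcal M$ be the compact metrizable space of transition probabilities from $T$ to $X$, with the narrow topology. In state $\omega$ the population plays
$$q^\sigma(\omega)\in\mathcal M,\qquad q^\sigma(\omega)(t)=\mathbb E[\sigma(t,s_t)\mid\omega].$$

**Definition 2.** A *Bayesian abstract fuzzy economy with Gaussian information* is a family $G=(X,Z,(B_t),g,A,P,a,p)$, where:

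1) $Z$ is a nonempty compact convex subset of a separable Hilbert space;

2) $g(t,\omega,q)\in Z$ lists the quantities relevant to agent $t$, whose *forecast* is
$$b^\sigma(t,s_t)=\mathbb E[g(t,\omega,q^\sigma(\omega))\mid s_t];$$

3) $A:Z\to\mathcal F(X)$ is the fuzzy constraint mapping;

4) $P:Z\times X\to\mathcal F(X)$ is the fuzzy preference mapping;

5) $a,p\in(0,1]$ are the constraint and preference levels.

The forecast can include the agent's own characteristics. No linearity of $g$ in the realized behaviour $q$ is required.

**Definition 3.** A *Bayesian fuzzy equilibrium* is a profile $\sigma$ such that, for $\lambda$-almost every type, every $x$ in the support of its strategy satisfies

i) $x\in(A(b^\sigma))_a$;

ii) $(A(b^\sigma))_a\cap(P(b^\sigma,x))_p=\emptyset$.

**Example 1.** Take a game with finitely many players, independent noises, finite action sets and bounded measurable payoffs depending on $\omega$ and the actions. By duplicating actions, we may let all players have the same simplex $X$ of mixed actions. Let $g(i,\omega,q)$ be the vector of payoffs of the pure actions of $i$ against the barycentres of the $q(j)$, $j\ne i$. Put
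$$A\equiv1,\qquad a=\tfrac12,\qquad P(b,x)(y)=\min\{1,\langle b,y-x\rangle_+\}.$$
The signals are independent given $\omega$, so $b^\sigma$ is the vector of interim payoffs. A fuzzy equilibrium therefore yields a $p$-equilibrium, even at the interim stage. Assumptions (A.1)–(A.3) below hold in this example.

### 3.2. EXISTENCE OF THE BAYESIAN FUZZY EQUILIBRIUM

For a finite-rank orthogonal projection $\Pi$ on $H$, define
$$d(\Pi)=\sup\Big\{\Big(\int_T|\Pi K_th|^2\,d\nu\Big)^{1/2}:\ \Pi h=0,\ |h|\le1\Big\}.$$

**Theorem 1.** *If $G$ satisfies (A.1)–(A.4), it has a Bayesian fuzzy equilibrium.*

*A.1) The map $g$ is measurable in $(t,\omega)$, and the maps $g(t,\omega,\cdot)$ form an equicontinuous family on $\mathcal M$.*

*A.2) The function $(b,y)\mapsto A(b)(y)$ is continuous. Each cut $(A(b))_a$ is nonempty and convex, and is the closure of $\{y:A(b)(y)>a\}$.*

*A.3) The function $(b,x,y)\mapsto P(b,x)(y)$ is upper semicontinuous. Each cut $(P(b,x))_p$ is convex and does not contain $x$.*

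*A.4) (Quasidiagonality in the mean.) There are finite-rank projections $\Pi_n\to I$ strongly with $d(\Pi_n)\to0$.*

The proof rests on the following statement.

**Proposition 1.** *Assume (A.1) and (A.4). Let $O\subset Z\times X$ be open, with nonempty sections $O(b)$. Then some profile $\sigma$ is supported in $O(b^\sigma)$ at almost every type.*

*Proof.* **Step 1: reduction.** By compactness, there are $\delta>0$ and finitely many pairs $(b_j,x_j)$ with two properties. The open balls of radius $\delta$ about the $b_j$ cover $Z$. Moreover, $x_j\in O(b)$ whenever $b\in Z$ and $|b-b_j|\le3\delta$.

Let $(f_j)$ be a partition of unity on $Z$ subordinate to these balls, of class $C^1$ with bounded derivatives. To a measurable map $c$ from types to $Z$, associate the profile
$$\sigma_c=\sum_jf_j(c)\,\delta_{x_j}.$$
It suffices to find $c$ with $|b^{\sigma_c}-c|\le2\delta$ almost everywhere.

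The elements of $\mathcal M$ carried by the $x_j$ are given by weight vectors $q_t$, and these form a weakly compact convex set. By (A.1), there is a map
$$m(q)=\int_T\ell_tq_t\,d\nu\in\mathbb R^l,$$
with bounded matrices $\ell_t$, such that $|m(q)-m(q')|<1$ implies $|g(t,\omega,q)-g(t,\omega,q')|\le\delta$. Let $\mathcal D$ be the compact convex range of $m$.

Cover $\mathcal D$ by open unit balls about finitely many points $m(q^i)$. Take a subordinate Lipschitz partition of unity $(\varphi_i)$, and put $g_i=g(\cdot,\cdot,q^i)$. Define
$$M_c(\omega)=m(q^{\sigma_c}(\omega)),\qquad \Theta c=\mathbb E\Big[\sum_i\varphi_i(M_c)g_i\ \Big|\ t,s_t\Big].$$
Then $|\Theta c-b^{\sigma_c}|\le\delta$. We must find $c$ with $|\Theta c-c|\le\delta$ almost everywhere. The constants below depend on these choices and on $\beta$, but not otherwise on the $B_t$, and not on $\Pi$.

**Step 2: a small error in $L^2$.** Fix $\Pi$ and put $g_i^\Pi=\mathbb E[g_i\mid t,\Pi\omega]$. For a $\mathcal D$-valued measurable function $y$ of $\Pi\omega$, let
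$$c_y=\mathbb E\Big[\sum_i\varphi_i(y)g_i^\Pi\ \Big|\ t,s_t\Big].$$
The posterior law of $\Pi\omega$ is Gaussian, with a covariance at least $(1-\kappa)I$. Hence $c_y$ is a $C^1$ function of the posterior mean of $\Pi\omega$. Differentiating the Gaussian density bounds its Lipschitz constant by $(1-\kappa)^{-1/2}\max_Z|b|$.

That posterior mean is $\Pi K_t\omega$ plus noise independent of $\omega$. Each coordinate of $M_{c_y}$ therefore has the form
$$\int_TF_t(\Pi K_t\omega)\,d\nu,$$
where the $F_t$ are $C^1$ functions on $\Pi H$ with $|\nabla F_t|\le C$. Its Malliavin derivative is $\int_TK_t\Pi\nabla F_t\,d\nu$. This vector has norm at most $C$, and its component orthogonal to $\Pi H$ has norm at most $Cd(\Pi)$.

The map $y\mapsto\mathbb E[M_{c_y}\mid\Pi\omega]$ is continuous in $L^2$. By Theorem 9 its range is relatively compact, so Schauder's theorem gives a fixed point $y$. Theorem 9 also gives $\|M_{c_y}-y\|_2\le C'd(\Pi)$. Consequently
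$$
\|\Theta c_y-c_y\|_2\le C''\Big(d(\Pi)+\sum_i\|g_i-g_i^\Pi\|_2\Big). \tag{2}
$$
By (A.4), the right side can be made arbitrarily small.

**Step 3: a small error almost everywhere.** Suppose that $c$ and $c'$ agree off a set $U$ of types. The maximal correlation between $s_t$ and $\omega$ is at most $\sqrt\kappa$. Hypercontractivity (Theorem 8) and Jensen's inequality give
$$
\|\Theta c-\Theta c'\|_2\le C\int_T\big\|\Pr((t,s_t)\in U\mid\omega)\big\|_2\,d\nu\le C\lambda(U)^{1/(1+\kappa)}. \tag{3}
$$

We now use a De Giorgi iteration, starting from $c_0=c_y$. Put
$$\delta_k=\delta(1-2^{-k-1}),\qquad U_k=\{|\Theta c_k-c_k|>\delta_k\}.$$
Let $c_{k+1}$ equal $\Theta c_k$ on $U_k$ and $c_k$ elsewhere. Then $|c_{k+1}-\Theta c_k|\le\delta_k$ everywhere, so
$$U_{k+1}\subset\{|\Theta c_{k+1}-\Theta c_k|>\delta2^{-k-2}\}.$$
By (3) and Chebyshev's inequality,
$$\lambda(U_{k+1})\le C_14^k\lambda(U_k)^{1+\gamma},\qquad\gamma=\frac{1-\kappa}{1+\kappa}>0.$$
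By (2), we can arrange that $C_1\lambda(U_0)^\gamma\le4^{-1/\gamma}$. Induction then gives $\lambda(U_k)\le4^{-k/\gamma}\lambda(U_0)$.

Thus $c_k$ is eventually constant at almost every type. Its limit $c$ satisfies $\Theta c_k\to\Theta c$ in $L^2$, by (3). Hence $|\Theta c-c|\le\delta$ almost everywhere. $\square$

*Proof of Theorem 1.* Let $O$ be the set of pairs $(b,x)$ such that $A(b)(x)>a$ and $(A(b))_a\cap(P(b,x))_p=\emptyset$. The pairs violating the second condition form the projection of a compact set, so $O$ is open.

Fix $b$. Suppose the intersection were nonempty for every $x\in(A(b))_a$. The Kakutani–Fan–Glicksberg theorem would then give some $x\in(P(b,x))_p$, contrary to (A.3). So the intersection is empty at some $x\in(A(b))_a$, and hence near that point. By (A.2), $O(b)\neq\emptyset$. Apply Proposition 1. $\square$

**Corollary 1.** *Assumptions (A.1)–(A.3) imply the existence of a Bayesian fuzzy equilibrium in each of the following cases.*

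*(i) The operators $K_t$ commute with one another.*

*(ii) $H=\ell^2(\mathbb Z;\mathbb R^k)$ or $L^2(\mathbb R;\mathbb R^k)$, with $k<\infty$, and the $K_t$ commute with translations.*

*(iii) $K_t=K_t^0+C_t$, where $(K_t^0)$ is a bounded measurable self-adjoint family as in (i) or (ii), and every $C_t$ is compact.*

*(iv) $H=\ell^2(\mathbb N_0)$, and every $B_t$ is a Toeplitz operator with summable coefficients.*

*Proof.* We verify (A.4). In cases (i) and (ii), the spectral theorem or the Fourier transform represents $K_t$ as multiplication by a matrix $K(t,\xi)$ of fixed finite size.

Given $\tau>0$, partition the $\xi$-space into countably many cells of finite measure. Choose them so that $\xi\mapsto K(\cdot,\xi)\in L^2(\nu)$ oscillates by at most $\tau$ on each cell. Let $\Pi$ project onto the vector functions that are constant on each of finitely many cells and vanish elsewhere. In case (ii), make these choices symmetric under $\xi\mapsto-\xi$, so that $\Pi$ is real.

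The projection $\Pi$ commutes with multiplication by matrices that are constant on cells. Hence $d(\Pi)\le\tau$. By refining the partition and using more cells, we can make $\Pi$ approximately fix any finite set of vectors.

In case (iii), $\|C_t(I-\Pi_n)\|\to0$ for each $t$, and dominated convergence applies.

In case (iv), let $S$ be the unilateral shift. Toeplitz operators with continuous symbols multiply like their symbols, modulo compact operators. The symbol of $B_t^*B_t$ is even. Thus $K_t$ is a compact perturbation of a continuous function of $S+S^*$, and (iii) applies. $\square$

**Theorem 2.** *Assume (A.1)–(A.3). There are a finite-dimensional space $H'$ and operators $B_t'$ on $H'$ with the following property. Let each agent also observe $B_t'\omega'+\zeta_t'$, where $\omega'$ and $\zeta_t'$ are new independent standard Gaussians over $H'$, and leave $g$ unchanged. The resulting economy has a Bayesian fuzzy equilibrium.*

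*Proof.* The proof of Proposition 1 needs only one projection for which the right side of (2) is below a fixed positive number. Choose $\Pi_0$ so that the terms $\|g_i-g_i^{\Pi_0}\|_2$ are small enough. It suffices to construct an enlargement with the same bound $\beta$ and a projection $\Pi\ge\Pi_0$ with $d(\Pi)$ as small as we wish.

Define $\mathbf K:H\to L^2(\nu;H)$ by $(\mathbf Kh)(t)=K_th$. Operators on $H$ act pointwise on $L^2(\nu;H)$. For a finite-rank projection $\Pi'$, the operator $\mathbf K\Pi'$ has finite rank, and $\Pi'\mathbf K$ is compact by dominated convergence. Given $N$ and $\tau$, we can therefore choose finite-rank projections $\Pi_0\le\dots\le\Pi_N$ with
$$\|(I-\Pi_{k+1})\mathbf K\Pi_k\|\le\tau,\qquad\|\Pi_k\mathbf K(I-\Pi_{k+1})\|\le\tau.$$
Put $D_0=\Pi_0$, $D_k=\Pi_k-\Pi_{k-1}$ for $1\le k\le N$, and $D_{N+1}=I-\Pi_N$. With $\alpha_k=\frac\pi2\min(k/N,1)$, let
$$\hat c=\sum_k\cos\alpha_k\,D_k,\qquad\hat s=\sum_k\sin\alpha_k\,D_k.$$
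Expand $\hat c\mathbf K-\mathbf K\hat c$ and $\hat s\mathbf K-\mathbf K\hat s$ into the blocks $D_j\mathbf KD_k$. The two diagonals $|j-k|=1$ contribute at most $\pi/N$ in norm. The other blocks contribute at most $(N+2)^2\tau$.

Take $H'=\Pi_NH$, $K_t'=\Pi_NK_t|_{H'}$ and $B_t'=(K_t'(I-K_t')^{-1})^{1/2}$. Then $\|B_t'\|\le\beta$. The map $Uv=(\hat cv,\hat sv)$ is an isometry from $H'$ into $H\oplus H'$, and $\Pi=UU^*$ dominates $\Pi_0\oplus0$. Moreover,
$$\big(U^*(K_t\oplus K_t')-K_t'U^*\big)(h,h')=\Pi_N[\hat c,K_t]h+\Pi_N[\hat s,K_t]h'.$$
Hence $d(\Pi)\le2\pi/N+2(N+2)^2\tau$, which can be made arbitrarily small. $\square$

For two players, no assumption on noise is needed.

**Theorem 3.** *Let the information of two players be generated by closed subspaces $H_1,H_2$ of a separable Gaussian Hilbert space. Let the action sets be compact metric spaces. Let the payoffs be bounded, measurable in the state and continuous in the actions. Then an $\varepsilon$-equilibrium exists for every $\varepsilon>0$.*

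*Proof.* We use two observations.

(a) Regrets change little under a small change of the prior in total variation. They also change little under a change of payoffs whose supremum over actions is small in $L^1$.

(b) If some signals are jointly independent of the payoffs and of the remaining signals, an $\varepsilon$-equilibrium of the game without them remains one.

Replace the payoffs by their conditional expectations given both players' information. Let $UR$ be the polar decomposition of the projection from $H_1$ to $H_2$. Let $M_j$ be the spectral subspace of $R$ for $(1-\frac1j,1-\frac1{j+1}]$, $j\ge1$. We have $\langle h,Uh'\rangle=\langle Rh,h'\rangle$. The signals therefore split into mutually independent pieces: the common part $H_1\cap H_2$, the private parts $H_1\cap H_2^\perp$ and $H_2\cap H_1^\perp$, and the pairs $(M_j,UM_j)$.

By martingale convergence and (a), we may assume that payoffs depend only on finitely many of these pairs, finitely many private coordinates, and a finite partition of the common signal. Treat the cells of this partition separately, and use (b). Apart from the private coordinates, we are left with two standard Gaussians whose cross-covariance $R$ is positive and satisfies $\|R\|<1$.

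By Theorem 10, $R=D+C$, where $D$ is diagonal in an orthonormal basis and $\|C\|_{HS}$ is arbitrarily small. On finitely many coordinates, the relative entropy between the laws with cross-covariances $R$ and $D$ is $O(\|C\|_{HS}^2)$. The constant depends only on $1-\|R\|$. By Pinsker's inequality, the two laws on the whole sequence space are close in total variation. By (a), we may replace $R$ by $D$.

The coordinate pairs are now independent. By (a) and (b), we may keep only finitely many of them. The remaining prior is a nondegenerate finite-dimensional Gaussian law, and Theorem 11 applies. $\square$

## 4. NON-EXISTENCE OF THE BAYESIAN FUZZY EQUILIBRIUM

### 4.1. THE INDEX OBSTRUCTION

Let $T=\{1,\dots,n\}$, with signals as in Section 3.1 and independent noises. Let $H_i$ be the Gaussian space spanned by $s_i$, and put $E_i=\mathbb E[\,\cdot\mid s_i]$.

A *loop* is a product $E_1E_{i_k}\cdots E_{i_1}$ acting on $L^2(s_1)$, where consecutive entries of $1,i_1,\dots,i_k,1$ are distinct. Its restriction to $H_1$ is a *loop operator*. Let $\mathfrak A$ be the norm-closed real algebra on $H_1$ generated by the identity, the compact operators, and the loop operators whose spectrum lies in the open right half-plane. Reversing a loop gives its adjoint, so $\mathfrak A$ is closed under adjoints.

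**Theorem 4.** *Assume (B.1) and (B.2). Then there are $\varepsilon_0>0$ and a game with finite action sets and bounded payoffs that has no $\varepsilon_0$-equilibrium. Only the payoff of player 1 depends on $\omega$.*

*B.1) $E_1E_2=\rho I$ on $H_1$, for some $0<\rho<1$.*

*B.2) $\mathfrak A$ contains a Fredholm operator of odd index.*

We first construct a map of quadratic forms that moves every point by a definite amount. We then approximate it using conditional expectations, and encode the approximation in a game.

Let $\mathcal H$ be the complexification of $H_1$, regarded also as a real Hilbert space. Identify $\mathcal S$ with the complex second chaos of $s_1$ through $I_2$ (Theorem 8). Let $\mathcal C=\{v\otimes v:v\in\mathcal H\}$. Denote by $\mathfrak B$ the set of real-linear maps
$$v\mapsto Mv+M'\bar v,\qquad M,M'\in\mathfrak A+i\mathfrak A.$$
These are the $2\times2$ matrices over $\mathfrak A$.

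The algebra $\mathfrak B$ contains the complex structure $J_0v=iv$. By (B.2) and polar decomposition, $\mathfrak A$ contains a Fredholm partial isometry $V$ of odd index. The map
$$v_1+iv_2\mapsto-V^*v_2+iVv_1$$
is a skew-symmetric partial isometry. Its kernel has the odd dimension $\dim\ker V+\dim\ker V^*$. Add a complex structure on a hyperplane of this kernel. We obtain a unit vector $e\in\mathcal H$ and a skew-symmetric $J_1\in\mathfrak B$ with
$$J_1e=0,\qquad J_1^2=-(I-\Pi_e),$$
where $\Pi_e$ is the real orthogonal projection onto $\mathbb Re$.

Thus $J_0$ pairs off all real dimensions of $\mathcal H$, and $J_1$ pairs off all but one. This is impossible in finite dimension, and it is the only use of (B.2).

Let $L(r)$, $r\ge0$, be the continuous path that is affine on $[1,2]$, $[2,3]$ and $[3,4]$, with
$$L(r)=5\Pi_e\ \ (r\le1),\qquad L(2)=5(\Pi_e+J_1),\qquad L(3)=5I,\qquad L(r)=5J_0\ \ (r\ge4).$$
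For $v=ru$ with $|u|=1$ and $r\ge0$, define
$$
\Psi_0(v\otimes v)=25(1-r)_+\,e\otimes e+\min(r,1)\,L(r)u\otimes L(r)u. \tag{4}
$$
The right side is unchanged when $v$ is replaced by $-v$, so $\Psi_0$ is well defined on $\mathcal C$.

**Lemma 1.** *The map $\Psi_0$ takes values in $\mathcal C_5=\{w\otimes w:|w|\le5\}$, and $\inf_{Q\in\mathcal C}\|\Psi_0(Q)-Q\|>0$.*

*Proof.* We have $\Psi_0(v\otimes v)=w\otimes w$, where
$$w=5\sqrt{1-r+r\alpha^2}\;e\quad(r\le1),\qquad w=L(r)u\quad(r\ge1),$$
and $\alpha$ is the real inner product of $u$ and $e$. In both cases $|w|\le5$. Also
$$\|v\otimes v-w\otimes w\|=\tfrac12\|(v-w)\odot(v+w)\|\ge\frac{|v-w|\,|v+w|}{\sqrt2}.$$
It is enough to bound $|v\pm w|$ away from zero.

For $r\le1$, these norms are continuous functions of $(r,\alpha)\in[0,1]\times[-1,1]$. A zero would require $|w|=r$, together with $r=0$ or $|\alpha|=1$. In either case $|w|=5$, a contradiction.

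For $r\ge1$, the operator $L(r)$ is normal. Let $z(r)$ be the piecewise affine path through $0,5i,5,5i$ at $r=1,2,3,4$, constant afterwards. The spectrum of $L(r)$ consists of $z(r)$ and $\overline{z(r)}$, together with $5$ when $r\le3$. The number $z(r)$ is real only at $r=1$ and $r=3$, where it equals $0$ and $5$. Hence the distance from $\pm r$ to the spectrum is positive on $[1,4]$. It is continuous there, and it is at least $5$ for $r\ge4$. This distance is a lower bound for $|L(r)u\mp ru|$. $\square$

We extend $\Psi_0$ to $\mathcal S$. Put $\chi(x)=(2x-1)_+$ and
$$\mathcal R(Q)=\chi\big(Q\bar Q/\|Q\|^2\big)\,Q,\qquad \mathcal R(0)=0.$$
The positive operator $Q\bar Q/\|Q\|^2$ has trace one, so at most one of its eigenvalues exceeds $1/2$. Therefore $\mathcal R(Q)$ has rank at most one. It is symmetric, because every $(Q\bar Q)^kQ$ is symmetric. Thus $\mathcal R$ maps $\mathcal S$ into $\mathcal C$, and it is the identity on $\mathcal C$. Put $\Psi=\Psi_0\circ\mathcal R$.

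**Definition 4.** A *circuit* is a map between finite powers of $L^2(s_1)$, built from its arguments by finitely many operations of three kinds:

- introducing $E_1h$, where $h$ is a finite-valued measurable function of $\omega$;
- applying a Lipschitz function $\mathbb R^k\to\mathbb R$ pointwise;
- applying a loop.

A map is *computable* on a set if it is a uniform limit of circuits on that set, in the $L^2$ norm. Complex functions are treated as pairs of real ones.

Circuits are Lipschitz, so computable maps are uniformly continuous. If $\Phi$ is computable on $\mathcal K$ and $\Phi'$ on $\Phi(\mathcal K)$, then $\Phi'\circ\Phi$ is computable on $\mathcal K$. To see this, first approximate $\Phi'$ by a circuit. Then approximate $\Phi$ finely enough for the Lipschitz constant of that circuit.

**Lemma 2.** *The map $\Psi$ is computable on bounded subsets of $\mathcal S$.*

*Proof.* **Step 1: basic operations.** Let $\mathcal P_k$ be the projection onto the $k$-th chaos. By (B.1) and Theorem 8,
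$$E_1E_2=\sum_{k\ge0}\rho^k\mathcal P_k\quad\text{on }L^2(s_1).$$
Each $\rho^k$ is isolated in the spectrum. Hence $\mathcal P_k$ is a norm limit of polynomials in this loop, and it is computable on bounded sets.

Every constant map is computable. Indeed, let $f\in L^2(s_1)$ be orthogonal to all the $E_1h$. Then $\mathbb E[f\mid\omega]=0$. Conditional independence gives $E_2f=0$, so $E_1E_2f=0$ and $f=0$.

By truncation, pointwise multiplication is computable on sets bounded in $L^8$. Bounded subsets of the second chaos are of this kind. By the product formula in Theorem 8, the operations $Q\circ Y$ and $\operatorname{tr}(QY)$ are computable on bounded sets. So is multiplication by a continuous function of finitely many such traces.

Let $W$ be a loop operator with spectrum in the open right half-plane, and let $\Lambda=\log W$ be its principal logarithm. The loop acts on $\mathcal S$ by $Q\mapsto WQW^\top$. This map equals $\exp D_\Lambda$, where
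$$D_\Lambda Q=\Lambda Q+Q\Lambda^\top.$$
On the space of all Hilbert–Schmidt operators, the spectrum of $D_\Lambda$ lies in the strip $|\operatorname{Im}z|<\pi$. Hence $D_\Lambda=\log\exp D_\Lambda$. By Runge's theorem on the slit plane, $D_\Lambda$ is a norm limit of real polynomials in the loop. It is therefore computable on bounded subsets of $\mathcal S$. The same holds when $\Lambda$ is real, symmetric and of finite rank, since then $D_\Lambda Q=2\Lambda\circ Q$. Call operators $\Lambda$ of these two kinds *admissible*.

An *expression* is a map $\mathcal S\to\mathcal S$ built from the identity and constants by finitely many of the following operations: linear combination, conjugation, Jordan product, an admissible $D_\Lambda$, and multiplication by a continuous function of traces of products of two earlier expressions. Expressions are bounded and computable on bounded sets. Triple products are available through the identity
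$$YQY'+Y'QY=2\big[(Y\circ Q)\circ Y'+(Y'\circ Q)\circ Y-(Y\circ Y')\circ Q\big].$$

**Step 2: the retraction.** Taking triple products shows that each $(Q\bar Q)^kQ$ is an expression. In the denominator of $\mathcal R$, replace $\|Q\|^2$ by $\max(\|Q\|^2,\tau^2)$. This changes $\mathcal R$ by at most $2\tau$. Next approximate $\chi$ on $[0,1]$ by polynomials. It follows that $\mathcal R$ is a uniform limit of expressions on bounded sets.

**Step 3: linear maps.** In this step $|u|=1$ and $Q=u\otimes u$. Let $\mathcal W$ be the complex vector space of maps $w=w(u)$ such that $w\odot u$ is given by an expression in $Q$. It contains $u$. It also contains $\bar u$, since $\bar u\odot u=2Q\circ\bar Q$.

We claim that $w\odot w'$ is given by an expression whenever $w,w'\in\mathcal W$. Put
$$Y=w\odot u-\tfrac12\operatorname{tr}\big((w\odot u)\bar Q\big)\,Q.$$
Since $u^\top\bar u=1$, we have $Y\bar u=w$. Define $Y'$ from $w'$ in the same way. Then
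$$Y\bar QY'+Y'\bar QY=w\odot w',$$
which proves the claim.

Let $\Lambda$ be admissible. Since $D_\Lambda Q=\Lambda u\odot u$, we have $\Lambda u\in\mathcal W$. For $w\in\mathcal W$, the identity
$$\Lambda w\odot u=D_\Lambda(w\odot u)-w\odot\Lambda u$$
and the claim show that $\Lambda w\in\mathcal W$.

The identity and the admissible operators generate a dense subalgebra of $\mathfrak A$, because $W=\exp\Lambda$. Hence $Mu\in\mathcal W$ for a norm-dense set of $M\in\mathfrak B$. By the claim, for all $M,M'\in\mathfrak B$, the map $u\otimes u\mapsto Mu\odot M'u$ is a uniform limit of expressions.

**Step 4: formula (4).** The term $L(r)u\otimes L(r)u$ is a linear combination of terms $Mu\odot M'u$, with $M,M'\in\{I,\Pi_e,J_0,J_1\}$. The coefficients are bounded and continuous in $r$. For $Q=v\otimes v\ne0$ we have $r=\|Q\|^{1/2}$ and $u\otimes u=Q/\|Q\|$.

Replace $\min(r,1)$ by $\min((r-\tau)_+,1)$, and $Q/\|Q\|$ by $Q/\max(\|Q\|,\tau^2)$. This changes (4) by at most $25\tau$. Step 3 now shows that $\Psi_0$ is a uniform limit of expressions on $\mathcal C$. Together with Step 2, this proves the lemma. $\square$

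**Lemma 3.** *There are a circuit $F$ with pointwise uniformly bounded values and a number $c_0>0$ such that*
$$\|z-E_1E_2F(z)\|_2\ge c_0\qquad\text{for all complex }z\in L^2(s_1).$$

*Proof.* As a set of random variables, $\mathcal C_5$ is bounded in $L^8$ and lies in the $L^2$ ball of radius $36$. By Lemmas 1 and 2, we can choose $\tau>0$ with the following property: if $z'\in\mathcal C_5$, and $z''$ is a second-chaos element of that ball with $\|z''-z'\|_2\le2\tau$, then $\Psi(z'')\ne z'$.

Let $N(z)$ be obtained by truncating the values of $z$ radially at a level $M$, and then projecting in $L^2$ onto the ball of radius $36$. The map $N$ is $1$-Lipschitz. It is computable on all of $L^2$, because after truncation only bounded variables occur and $\mathcal P_0$ supplies the squared norm. Choose $M$ so that $\|N(z')-z'\|_2\le\tau$ on $\mathcal C_5$.

The map $\Phi=\Psi\circ\mathcal P_2\circ N$ is computable on all of $L^2$ and takes values in $\mathcal C_5$. Suppose that $\|z-\Phi(z)\|_2\le\tau$. Then $z'=\Phi(z)$ and $z''=\mathcal P_2N(z)$ satisfy $\|z''-z'\|_2\le2\tau$ and $\Psi(z'')=z'$. This contradicts the choice of $\tau$. So $\|z-\Phi(z)\|_2>\tau$ for all $z$.

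Choose a circuit $F$ within $\tau/2$ of $\rho^{-2}\Phi$. We may end it with a truncation, since the values of $\Phi$ are bounded in $L^8$. On the second chaos $E_1E_2=\rho^2I$, so $c_0=\tau/2$ works. $\square$

*Proof of Theorem 4.* We write the equation $z=E_1E_2F(z)$ as a finite system. Let $y_1,y_2$ be the real and imaginary parts of $z$. Introduce one more real unknown for each single conditional expectation in the evaluation of $E_2F(z)$, in the order of evaluation. The system has the form
$$
y_k=E_{i(k)}\,\varphi_k(\omega,y),\qquad k=1,\dots,l. \tag{5}
$$
We say that $y_k$ belongs to player $i(k)$. Each $\varphi_k$ is of one of two kinds:

- a finite-valued function of $\omega$, in which case $i(k)=1$;
- a Lipschitz function of unknowns that belong to one player other than $i(k)$.

For $k\ge3$, the function $\varphi_k$ involves only unknowns of smaller index.

Let $M_0$ bound $F$. When $|y_1|,|y_2|\le M_0$, exact evaluation of the equations with $k\ge3$ keeps all the $\varphi_k$ below some bound $M_1\ge M_0$. Truncate $\varphi_1,\varphi_2$ at $M_0$, and the other $\varphi_k$ at $M_1$. This does not affect such an evaluation.

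There is $c_1>0$ such that
$$
\max_k\|y_k-E_{i(k)}\varphi_k(\omega,y)\|_2\ge c_1 \tag{6}
$$
whenever $y_k\in L^2(s_{i(k)})$ and $|y_1|,|y_2|\le M_0$. Indeed, compare $y$ with the exact evaluation starting from $(y_1,y_2)$. By induction on $k$, their difference is at most a constant times the left side of (6). The first two equations then give the same kind of bound for $\|z-E_1E_2F(z)\|_2$, and Lemma 3 applies.

Now define the game. For each $k$ with $i(k)=i$, player $i$ chooses a number $x_k$ from a finite $\tau$-net of $[-M_1,M_1]$. His payoff is
$$-\sum_{k:\,i(k)=i}\big(x_k-\varphi_k(\omega,x)\big)^2.$$
The functions $\varphi_k$ in this sum do not involve his own action.

Suppose that the random actions $x$ form an $\varepsilon_0$-equilibrium, and put $y_k=E_{i(k)}\varphi_k(\omega,x)$. Since randomization is private,
$$\mathbb E(x_k-\varphi_k)^2=\mathbb E(x_k-y_k)^2+\mathbb E(y_k-\varphi_k)^2.$$
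Each player can deviate to the net points nearest to his $y_k$. Hence
$$\sum_k\|x_k-y_k\|_2^2\le n\varepsilon_0+l\tau^2.$$
We have $|y_1|,|y_2|\le M_0$. The left side of (6) is at most $C(n\varepsilon_0+l\tau^2)^{1/2}$, where $C$ is a Lipschitz constant of the $\varphi_k$. Choose $\tau$ and $\varepsilon_0$ so that this is less than $c_1/2$. This contradicts (6). $\square$

### 4.2. THREE PLAYERS AND ONE LAG

**Theorem 5.** *For every $0<\theta<1$, there are $\varepsilon_0>0$ and a three-player game with the signals (1), finite action sets and bounded payoffs that has no $\varepsilon_0$-equilibrium.*

*Proof.* Take $\omega=(\xi,\eta)$. Let $S$ be the unilateral shift, and put $D=2I+\theta^2SS^*$. The covariances of $s_1,s_2,s_3$ are $2I$, $3I$ and $D$. Regression gives
$$E_2s_1(u)=s_2(u/3),\qquad E_1s_2(u)=E_1s_3(u)=s_1(u/2),$$
$$E_3s_2(u)=s_3\big(D^{-1}(I+\theta S)u\big).$$
So (B.1) holds with $\rho=1/6$. The loop $E_1E_3E_2$ has the loop operator
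$$W=\tfrac16D^{-1}(I+\theta S).$$
This operator is similar to $\frac16D^{-1/2}(I+\theta S)D^{-1/2}$, whose symmetric part is at least $\frac{1-\theta}{18}I$. Its spectrum therefore lies in the open right half-plane, and $W\in\mathfrak A$.

Finally, $6(2+\theta^2)W-I$ differs from $\theta S$ by an operator of finite rank. It has index $-1$, so (B.2) holds. Apply Theorem 4. $\square$

**Corollary 2.** *The game constructed for Theorem 5 has the following properties.*

*(i) It has no $\varepsilon_0$-equilibrium for any observation operators sufficiently close in norm to those of (1).*

*(ii) There is a finite partition of $\mathbb R$ such that it has no $\varepsilon_0/2$-equilibrium when each $s_i(k)$ is replaced by its cell.*

*(iii) It yields an economy on the Lebesgue interval of agents that satisfies (A.1)–(A.3) and has no Bayesian fuzzy equilibrium for any $p\le\min(\varepsilon_0,1)$.*

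*Proof.* (i) Express strategies as functions of the standard Gaussians $(I+B_iB_i^*)^{-1/2}s_i$. On the $k$-th chaos, each conditional expectation in (5) is the $k$-th tensor power of a cross-covariance operator. These operators depend norm-continuously on the $B_i$, and their norms stay below some $r<1$. Since $\sup_kkr^{k-1}<\infty$, the conditional expectations also depend norm-continuously on the $B_i$. The $\varphi_k$ are bounded, so (6) persists with $c_1/2$. This is all that the proof of Theorem 4 needs.

(ii) Let $E_i'$ be conditional expectation given the rounded signal. We show that $\|(E_i-E_i')h\|_2/\|h\|_2$ is uniformly small over functions $h$ of $\omega$, for a suitable partition.

The part of $E_ih$ of degree above $N$ has norm at most $\kappa^{N/2}\|h\|_2$. The coordinates of $s_i$ are independent. The remaining part is therefore an orthogonal sum indexed by sets of at most $N$ dates. Each summand lies in a tensor product of spaces of centred polynomials of degree at most $N$ in one coordinate.

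These spaces are finite-dimensional, and only finitely many variances occur. Choose the partition so that one-coordinate conditional expectation is within $\tau$ of the identity on each of them. Then $E_i'$ moves each summand by at most $N\tau$ times its norm, and it keeps different summands orthogonal. Take $N$ large and then $\tau$ small.

Against fixed strategies of the others, the expected payoff of a pure action given $(\omega,s_i)$ is a bounded function of $\omega$. There are finitely many pure actions. The best payoffs attainable with $E_i$ and with $E_i'$ thus differ by less than $\varepsilon_0/2$, for a suitable partition. An $\varepsilon_0/2$-equilibrium of the rounded game would then be an $\varepsilon_0$-equilibrium of the original game.

(iii) Divide $[0,1]$ into three intervals, and give the agents of the $i$-th interval the operator $B_i$. Define the economy as in Example 1, using the average mixed action of each interval. Forecasts then depend only on the interval and the signal. Averaging the strategies of a fuzzy equilibrium over each interval would give a $p$-equilibrium of the three-player game. $\square$

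## 5. RANDOM QUASI-VARIATIONAL INEQUALITIES

The preceding results apply to quasi-variational inequalities with fuzzy constraints, whose solutions must be measurable with respect to private information.

**Theorem 6.** *Assume (A.1), (A.2) and (A.4). Let $\psi:Z\times X\times X\to\mathbb R$ be upper semicontinuous and quasi-concave in its last variable, with $\psi(b,x,x)\le0$. For every $\varepsilon\in(0,1]$ there is a profile $\sigma$ such that, at almost every type, every $x$ in the support of $\sigma$ satisfies*

*i) $x\in(A(b^\sigma))_a$;*

*ii) $\psi(b^\sigma,x,y)<\varepsilon$ for all $y\in(A(b^\sigma))_a$.*

*Without (A.4), the conclusion can fail even for $A\equiv1$ and $\psi(b,x,y)=\langle b,y-x\rangle$.*

*Proof.* Apply Theorem 1 with $P(b,x)(y)=\min\{1,\psi(b,x,y)_+\}$ and $p=\varepsilon$. The last assertion is Corollary 2(iii). $\square$

We also obtain an approximate random fixed point theorem.

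**Theorem 7.** *Assume (A.1) and (A.4), and let $g$ depend on $q$ only through the barycentres of the $q(t)$. Let $f:Z\to X$ be continuous. For every $\varepsilon>0$ there is a pure profile $x$ with*
$$|x(t,s_t)-f(b^x(t,s_t))|<\varepsilon\qquad\lambda\text{-a.e.}$$
*Without (A.4), the conclusion can fail.*

*Proof.* Apply Proposition 1 to $O=\{(b,x):|x-f(b)|<\varepsilon\}$. Replace each mixed strategy by its barycentre. The forecasts do not change, and the sections of $O$ are convex.

For the last assertion, take the economy of Corollary 2(iii). Let $f$ be a logit response whose regret is at most $\varepsilon_0/2$. For small $\varepsilon$, a profile as above would average to an $\varepsilon_0$-equilibrium of the game in Theorem 5. $\square$

## 6. APPENDIX

The following known results were used, in addition to the classical theorems of Schauder, Kakutani–Fan–Glicksberg and Runge.

**Theorem 8** (Wiener chaos [10], [18]). *Let $H_1,H_2$ be closed subspaces of a Gaussian Hilbert space, and let $R:H_1\to H_2$ be the orthogonal projection.*

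*(a) The space $L^2(\sigma(H_1))$ is the orthogonal sum of its chaoses, and the $k$-th chaos is identified with the $k$-th symmetric tensor power of $H_1$. Conditional expectation given $H_2$ acts on it as $R^{\otimes k}$.*

*(b) (Nelson.) If $\|R\|^2\le\kappa$, this conditional expectation is a contraction from $L^{1+\kappa}$ to $L^2$. On each chaos, the $L^2$ and $L^8$ norms are equivalent.*

*(c) The identification $I_2$ of $\mathcal S$ with the complex second chaos satisfies $\|I_2(Q)\|_2^2=2\|Q\|^2$. The product $I_2(Q)I_2(Y)$ has expectation $2\operatorname{tr}(QY)$ and second-chaos component $4I_2(Q\circ Y)$.*

**Theorem 9** (Gaussian Poincaré inequality and compactness). *If $F\in L^2$ has a square-integrable Malliavin derivative $DF$, then*
$$\|F-\mathbb E[F\mid\Pi\omega]\|_2^2\le\mathbb E|(I-\Pi)DF|^2.$$
*If $\Pi$ has finite rank and $\|F\|_2+\|DF\|_2$ stays bounded, the variables $\mathbb E[F\mid\Pi\omega]$ form a relatively compact subset of $L^2$.*

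Both statements follow by expanding $F$ in Hermite polynomials, in a basis adapted to $\Pi$; see [18, Chapter 1].

**Theorem 10** (Weyl–von Neumann [11, Theorem X.2.1]). *A bounded self-adjoint operator on a separable Hilbert space is the sum of a diagonal self-adjoint operator and a self-adjoint operator of arbitrarily small Hilbert–Schmidt norm.* The proof uses only real spectral calculus and applies to real spaces.

**Theorem 11** (Milgrom–Weber [16], in the form of Balder [2]). *Consider finitely many players with compact metric action sets and bounded payoffs, measurable in types and continuous in actions. If the prior is absolutely continuous with respect to the product of its marginals, an equilibrium in behavioural strategies exists.*

## References

[1] W. Arveson, Notes on extensions of $C^*$-algebras, Duke Math. J. 44 (1977) 329–355.

[2] E. J. Balder, Generalized equilibrium results for games with incomplete information, Math. Oper. Res. 13 (1988) 265–276.

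[3] E. J. Balder, N. C. Yannelis, On the continuity of expected utility, Econom. Theory 3 (1993) 625–643.

[4] C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou, The complexity of computing a Nash equilibrium, SIAM J. Comput. 39 (2009) 195–259.

[5] G. Debreu, A social equilibrium existence theorem, Proc. Natl. Acad. Sci. USA 38 (1952) 886–893.

[6] P. R. Halmos, Ten problems in Hilbert space, Bull. Amer. Math. Soc. 76 (1970) 887–933.

[7] Z. Hellman, A game with no Bayesian approximate equilibria, J. Econom. Theory 153 (2014) 138–151.

[8] Z. Hellman, Y. J. Levy, Equilibria existence in Bayesian games: climbing the countable Borel equivalence relation hierarchy, Math. Oper. Res., doi:10.1287/moor.2021.1135.

[9] R. Jacobovic, Y. J. Levy, E. Solan, Bayesian games with nested information, Theor. Econ. 21 (2026) 204–240; earlier version arXiv:2402.14450.

[10] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

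[11] T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.

[12] M. A. Khan, A. P. Pedersen, M. B. Stinchcombe, All games have equilibria, arXiv:2607.15452.

[13] T. Kim, N. C. Yannelis, Existence of equilibrium in Bayesian games with infinitely many players, J. Econom. Theory 77 (1997) 330–353.

[14] A. Yu. Kitaev, Unpaired Majorana fermions in quantum wires, Physics-Uspekhi 44 (2001) 131–136.

[15] P. K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985) 633–639.

[16] P. R. Milgrom, R. J. Weber, Distributional strategies for games with incomplete information, Math. Oper. Res. 10 (1985) 619–632.

[17] M. Miyashita, T. Ui, On the Pettis integral approach to large population games, arXiv:2403.17605.

[18] D. Nualart, The Malliavin Calculus and Related Topics, 2nd ed., Springer, 2006.

[19] M. Patriche, Bayesian abstract fuzzy economies, random quasi-variational inequalities with random fuzzy mappings and random fixed point theorems, arXiv preprint, April 2013.

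[20] W. Shafer, H. Sonnenschein, Equilibrium in abstract economies without ordered preferences, J. Math. Econom. 2 (1975) 345–348.

[21] R. S. Simon, Games of incomplete information, ergodic theory, and the measurability of equilibria, Israel J. Math. 138 (2003) 73–92.

[22] R. S. Simon, G. Tomkowicz, A Bayesian game without $\epsilon$-equilibria, Israel J. Math. 227 (2018) 215–231.

[23] D. Voiculescu, A non-commutative Weyl–von Neumann theorem, Rev. Roumaine Math. Pures Appl. 21 (1976) 97–113.

[24] N. C. Yannelis, Debreu's social equilibrium theorem with asymmetric information and a continuum of agents, Econom. Theory 38 (2009) 419–432.
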